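# A SHORT PROOF THAT PRIMITIVE FORMAL SYSTEMS ARE INFERABLE FROM POSITIVE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

A primitive formal system defines a language over a finite alphabet by one base step and one induction step. The premises of the induction step are distinct variables of its conclusion, and substitutions may not erase variables. Shinohara proved in 1986 that these languages are inferable from positive data. We give a direct proof of his theorem. Among the systems that fit the examples, our machine chooses one generating the fewest short strings, and it prefers the smaller system in a tie. Two length bounds show that it makes only finitely many different guesses on each positive presentation, and convergence follows at once. The proof needs no tell-tales, finite elasticity or characteristic sets.

## 1. Introduction

Smullyan's elementary formal systems [1] describe sets of strings by inductive definitions. Arikawa [2] studied them as a means of defining languages, and Angluin's pattern languages [3] are those obtained from a single axiom without premises. Shinohara [4] added one induction step to such an axiom and called the result a *primitive formal system*. His main theorem [4, Theorem 9] says that, when substitutions are non-erasing, the languages of these systems are inferable from positive data.

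The proofs known to us have two parts. They first establish a structural property of the class of languages, and then apply a general theorem that turns this property into an inference machine. The original proof uses an enumeration of tell-tales and Angluin's characterization [5]. The later proofs [6, 7], which treat larger classes, use finite elasticity and Wright's theorem [8, 9].

In this paper we do without the structural property and examine only the guesses of one machine. The size of a guessed base step is at most the length of the first example. The guessed induction step either has size at most one, or has size at most the length of the first example that the base step fails to generate. Neither bound grows as more examples arrive, so only finitely many systems are ever guessed. Counting strings then singles out the correct one.

The rule of choosing a language with the fewest short strings is due to Ng and Shinohara [10], and length bounds of this kind already occur in [4]. Our contribution is the observation that, once ties are broken by size, these bounds apply to all the guesses of the machine and prove its convergence directly. No earlier result is used in the proof.

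## 2. Formal Systems and Their Languages

We follow the definitions of [4], with a single predicate $P$. Let $\Sigma$ be a nonempty finite alphabet of constants, and let $x_1,x_2,\dots$ be variables. We write $x$ for $x_1$.

DEFINITION 1. A *term* is a string of constants and variables. A *formula* is an expression
$$P(t)\leftarrow P(t_1)\ \&\cdots\&\ P(t_m)\qquad(m\ge 0)$$
in which $t,t_1,\dots,t_m$ are terms. Its *conclusion* is $P(t)$ and its *premises* are the $P(t_i)$. A *formal system* is a finite set of formulas.

DEFINITION 2. A *substitution* replaces each variable by a **nonempty** term. If all these terms are constant strings, the image of a formula is called a *ground instance* of it.

DEFINITION 3. The formulas *provable* from a system $E$ are obtained from the members of $E$ by substitution and by modus ponens, which deletes the last premise of a provable formula when that premise is provable. The *language* of $E$ is
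$$L(E)=\{w\in\Sigma^*\mid P(w)\text{ is provable from }E\}.$$

Clearly $E'\subseteq E$ implies $L(E')\subseteq L(E)$. As usual, it suffices to work with ground instances. A *derivation* from $E$ is a finite sequence of constant strings such that, for each member $w$, some formula of $E$ has a ground instance $P(w)\leftarrow P(w_1)\,\&\cdots\&\,P(w_m)$ with $w_1,\dots,w_m$ earlier in the sequence.

PROPOSITION 1. *$L(E)$ is the set of strings that occur in derivations from $E$.*

PROOF: Let $K$ be that set. Substitution and modus ponens give $K\subseteq L(E)$. Call a formula *true* if $K$ is closed under all its ground instances. The members of $E$ are true, and both inference rules preserve truth. Hence $L(E)\subseteq K$. □

## 3. Inference from Positive Data

We recall Gold's criterion [11] and the earlier ways of verifying it.

DEFINITION 4. A *positive presentation* of a nonempty language $L$ is an infinite sequence $s_1,s_2,\dots$ whose set of members is $L$.

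DEFINITION 5. Let $E_1,E_2,\dots$ be an effective list of systems. An *inference machine* is an algorithm that, given $s_1,\dots,s_n$, outputs an index, called its *guess at stage $n$*. The nonempty languages of the listed systems are *inferable from positive data* if some machine has the following property: on every positive presentation of every such language $L$, its guesses are eventually equal to one index $c$ with $L(E_c)=L$.

A *tell-tale* of $L$ is a finite subset of $L$ that lies in no language of the class properly contained in $L$. Angluin [5] showed that an indexed family of nonempty recursive languages is inferable from positive data exactly when tell-tales can be enumerated uniformly. The proof in [4] constructs such an enumeration. It recovers the base step from the shortest strings of the language, searches for evidence that the induction step is needed, and then eliminates rival induction steps.

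A class has *finite elasticity* if there are no strings $w_0,w_1,\dots$ and languages $L_1,L_2,\dots$ of the class such that every $L_n$ contains $w_0,\dots,w_{n-1}$ but not $w_n$. For indexed families this implies inferability [8, 9]. Shinohara [6, 7] established finite elasticity for length-bounded systems with a bounded number of formulas, by considering systems from which no formula can be dropped without losing an example.

Ng and Shinohara [10] showed that counting short strings identifies a class in which every language $L$ has a *characteristic set*. This is a finite subset of $L$ such that every language of the class containing it contains $L$. To apply their result one must still prove that such sets exist. None of these three properties is needed below.

## 4. Primitive Formal Systems

DEFINITION 6. A formula $F$ is *simple* if it has the form $P(t)\leftarrow P(y_1)\,\&\cdots\&\,P(y_m)$, where $y_1,\dots,y_m$ are distinct variables occurring in $t$. Its *size* $|F|$ is the length $|t|$.

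DEFINITION 7. A *primitive formal system* is a pair $(B,F)$ of simple formulas in which $B$ has no premises. We call $B$ the *base step* and $F$ the *induction step*. The system has language $L(\{B,F\})$ and *size* $|B|+|F|$.

We allow $F$ to have no premises. Everything below is equally valid if $F$ is required to have one.

EXAMPLE 1.

(1) The system $(P(ab),\ P(axb)\leftarrow P(x))$ defines $\{a^nb^n\mid n\ge1\}$.

(2) Let $I$ be the formula $P(x)\leftarrow P(x)$, which has size 1. In a derivation it can only repeat a string. So for every base step $B$, the primitive system $(B,I)$ defines $L(\{B\})$.

Renaming variables does not change the ground instances of a formula. We therefore assume that a simple formula of size $\ell$ uses only $x_1,\dots,x_\ell$. It has at most $\ell$ premises, so *there are finitely many simple formulas of each size*.

For a language $L$, let $L^{\le n}$ be the set of its strings of length at most $n$.

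LEMMA 2. *Let $E$ be a finite set of simple formulas.*

(1) *Every $w\in L(E)$ has a derivation that uses only formulas of size at most $|w|$.*

(2) *The finite set $L(E)^{\le n}$ is computable from $E$ and $n$. In particular, membership in $L(E)$ is decidable.*

PROOF: In a ground instance $P(w)\leftarrow P(w_1)\,\&\cdots\&\,P(w_m)$ of a simple formula $F$, each $w_i$ is a substring of $w$. Also $|F|\le|w|$, because substitutions do not erase. Deleting all strings longer than $n$ from a derivation therefore leaves a derivation, and it uses only formulas of size at most $n$. This gives (1).

For (2), start from the empty set and apply the finitely many ground instances whose concluding string has length at most $n$, until nothing new appears. □

## 5. Inference of Primitive Formal Systems from Positive Data

List all primitive formal systems effectively as $E_1,E_2,\dots$ in order of nondecreasing size.

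DEFINITION 8. Given $s_1,\dots,s_n$, call an index $i\le n$ a *candidate* if $L(E_i)$ contains $s_1,\dots,s_n$. The machine $M$ outputs the candidate $i$ for which $L(E_i)^{\le n}$ has the fewest elements, taking the least such $i$ in a tie. If there is no candidate, it outputs 1.

By Lemma 2(2), $M$ is an algorithm. Fix a positive presentation $\sigma=s_1,s_2,\dots$ of a language $L$ in the class, and let $c$ be the least index with $L(E_c)=L$. At every stage $n\ge c$ the index $c$ is a candidate, so the guess is a candidate too. The next two lemmas concern these stages.

LEMMA 3. *$M$ makes only finitely many different guesses on $\sigma$.*

PROOF: Let $i$ be the guess at a stage $n\ge c$. A derivation of $s_1$ must begin with a formula that has no premises. By Lemma 2(1), $E_i$ therefore consists of such a formula $B$ with $|B|\le|s_1|$, and a second formula $F$. There are finitely many possibilities for $B$, so it suffices to bound $|F|$ in terms of $B$ and $\sigma$ alone.

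*Case 1. Some of $s_1,\dots,s_n$ lies outside $L(\{B\})$.* Let $s$ be the first member of $\sigma$ outside $L(\{B\})$. It depends only on $B$ and $\sigma$. It is among $s_1,\dots,s_n$, so it belongs to $L(E_i)$, and each of its derivations from $E_i$ uses $F$. By Lemma 2(1), $|F|\le|s|$.

*Case 2. All of $s_1,\dots,s_n$ lie in $L(\{B\})$.* The language of $(B,I)$ then contains these examples and is contained in $L(E_i)$. If $|F|>1$, this system would precede $E_i$ in the list, and $M$ would have preferred it. Hence $|F|\le1$. □

LEMMA 4. *If $M$ guesses $i$ infinitely often on $\sigma$, then $i=c$.*

PROOF: The index $i$ is a candidate at arbitrarily late stages, so $L\subseteq L(E_i)$. At a stage $n\ge c$ where $i$ is chosen, $L(E_i)^{\le n}$ has no more elements than $L(E_c)^{\le n}=L^{\le n}$. These two sets are therefore equal, and the rule for ties gives $i\le c$. Since this happens for arbitrarily large $n$, we have $L(E_i)=L$. By the choice of $c$, $i=c$. □

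THEOREM 5. (Shinohara [4]) *Over any finite alphabet and with non-erasing substitutions, the languages of primitive formal systems are inferable from positive data.*

PROOF: By Lemma 3, $M$ makes finitely many different guesses on $\sigma$. By Lemma 4, each of them other than $c$ is made only finitely often. Thus $M$ outputs $c$ from some stage on. □

## 6. Concluding Remarks

We have proved Shinohara's theorem by bounding the guesses of a single machine. Lemma 4 is essentially the familiar argument that a finite class is inferable, and Lemma 3 reduces the problem to that situation along each presentation. We never had to recover a pattern from its language or to compute the whole of a language's tell-tale.

The argument is not confined to two formulas. Fix $k$, list all sets of at most $k$ simple formulas effectively so that every set follows its proper subsets, and define $M$ as before. Lemma 4 is unchanged.

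For Lemma 3, let $G$ be the system guessed at a stage $n\ge c$, and let $H\subsetneq G$. Since $M$ did not prefer $H$, the first member $s_H$ of $\sigma$ outside $L(H)$ exists and is among $s_1,\dots,s_n$. By Lemma 2(1), some formula of $G-H$ has size at most $|s_H|$. So $G$ is built from the empty set in at most $k$ steps, each with finitely many choices determined by the current set and $\sigma$. Again only finitely many guesses occur, and the nonempty languages of these systems are inferable from positive data. This conclusion is known [6, 7]. To our recollection, a similar construction, adding one formula at a time, underlies the mind change bounds of Jain and Sharma [12].

The machine $M$ works by exhaustive search, and we make no claim about its efficiency. Lemma 2 depends on substitutions being non-erasing, so the proof does not cover the erasing primitive systems studied by Uemura and Sato [13].
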